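\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf Quadratic Form based Multiple Contrast Tests\\ of ANOVA-type in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic form based multiple contrast tests (QFMCT) locate differences between mean vectors by testing $L$ local hypotheses at a common, jointly calibrated level. They have been justified for fixed dimension and fixed $L$. We study the ANOVA-type version for a fixed number of groups and levels $\alpha<1/2$, with no restriction on the dimension, the ranks of the hypotheses or the eigenvalues of the covariance matrices.

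In this generality the Monte-Carlo calibration is inconsistent. We prove that, with sufficiently many runs, it nevertheless controls the family-wise error rate asymptotically. For normal errors and group sizes of order $n$ this holds whenever $\log L=o(\sqrt n)$, and this range is sharp. For non-normal errors with comparable moments in all directions we give a finite sample bound. It allows polynomially many hypotheses under finitely many moments, and $\exp(n^c)$ hypotheses, for a small $c>0$, under sub-Gaussian tails. Under the conditions of this bound and for even group sizes, a paired wild bootstrap attains the nominal level.

The proofs rest on an anti-concentration inequality for maxima of convex quadratic forms and on a comparison between the Gaussian and the spherical measure of a convex set.
\end{abstract}

\section{Motivation and introduction}

A MANOVA test that rejects does not say where the groups differ. Sattler, Pauly and Munko (2024) therefore split the global hypothesis into $L$ local hypotheses and compute one quadratic form for each. As these forms have different null distributions, each receives its own quantile. The common local level is chosen by simulation, following the balancing principle of Beran (1988). The resulting QFMCT controls the family-wise error rate (FWER) asymptotically if the dimension $d$ and the number $L$ are fixed.

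However, the main reasons for using the method arise when $d$ and $L$ are large. The ANOVA-type statistic (ATS) needs no matrix inversion and collects weak effects over many components. Joint calibration pays off when there are many dependent hypotheses. A typical application consists of thousands of overlapping gene sets, some with a few members and some with more members than there are subjects. One would like to know whether the method can be trusted there, without first checking conditions on thousands of unknown spectra.

Existing theory treats parts of this question. For a single quadratic form, Bai and Saranadasa (1996) and Chen and Qin (2010) obtained normal limits under trace conditions. Sattler and Pauly (2018) described the different limits that can occur, and Wang and Xu (2022) gave a two-sample randomization test for arbitrary covariance matrices. For maxima of many linear statistics there is the theory of Chernozhukov, Chetverikov and Kato (2017). Its nearly optimal version (Chernozhukov, Chetverikov and Koike, 2023) needs a non-degenerate covariance matrix and, up to logarithms, $\log L=o(n^{1/3})$. Koike (2019, 2023) treats maxima of many quadratic forms if each of them is approximately normal. None of these results covers a large family whose members range from $\chi_1^2$ to normal, and which is calibrated through estimated extreme quantiles. In addition, the Monte-Carlo version of an ATS has too large a variance once the effective rank is comparable to the sample size. Validity therefore cannot be deduced from consistency.

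We prove three results, all uniform in the dimension, the covariance matrices and the hypothesis matrices.
\begin{itemize}
\item Under a moment condition, the FWER of the Monte-Carlo QFMCT exceeds $\alpha<1/2$ by at most an explicit remainder (Theorem~\ref{main}). The reason is convexity: by the inequality of Ehrhard (1983), the excess variance can only make the test conservative.
\item If the Gaussian draws are replaced by randomly signed differences of observations, the level is attained up to a remainder of the same order. The device of differencing is taken from Wang and Xu (2022).
\item For normal errors and comparable group sizes, the Monte-Carlo QFMCT is asymptotically valid for all covariance and hypothesis matrices if and only if $\log L=o(\sqrt n)$ (Theorem~\ref{normal}). This includes classical multiple contrast tests with arbitrary, possibly singular, correlation matrices.
\end{itemize}

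The paper is organized as follows. Section~\ref{model} introduces the model and the procedures. Section~\ref{general} treats general errors and contains the anti-concentration inequality. Section~\ref{sharp} determines the admissible number of hypotheses under normality, and Section~\ref{concl} concludes. All proofs are given in the appendix.

\section{Model}\label{model}

We observe independent $d$-dimensional vectors
\[X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n_i.\]
Within group $i$ the errors are identically distributed with expectation $0$ and covariance matrix $\Sigma_i\ge0$. We write $N=\sum_in_i$ and assume $n=\min_in_i\geq4$. The stacked vector $\overline X$ of group means has expectation $\mu$ and covariance matrix $\Sigma=\bigoplus_i\Sigma_i/n_i$. Inserting the empirical covariance matrices gives the unbiased estimator $\widehat\Sigma$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ the $L^q$-norm. The standard Gaussian measure is denoted by $\gamma$ and the standard normal distribution function by $\Phi$.

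The local hypotheses and their statistics are
\[\mathcal H_0^{(\ell)}:C_\ell\mu=\beta_\ell,\qquad Q_\ell=|C_\ell\overline X-\beta_\ell|^2,\qquad \ell=1,\dots,L.\]
The $C_\ell$ are arbitrary deterministic matrices with $C_\ell\Sigma C_\ell^\top\neq0$. A fixed weight matrix can be absorbed into $C_\ell$.

Given the data, we draw independent vectors $Z^1,\dots,Z^B$ in one of two ways.
\begin{itemize}
\item[(MC)] \emph{Monte-Carlo approach:} $Z^b\sim\mathcal N(0,\widehat\Sigma)$.
\item[(PB)] \emph{Paired wild bootstrap}, for even $n_1,\dots,n_a$: the $i$-th block of $Z^b$ is
$n_i^{-1}\sum_{k=1}^{n_i/2}e^b_{ik}(X_{i,2k-1}-X_{i,2k})$ with independent Rademacher variables $e^b_{ik}$.
\end{itemize}
Put $Q^b_\ell=|C_\ell Z^b|^2$, and let $q_{\ell,k}$ be the $(k+1)$-th largest of $Q_\ell^1,\dots,Q_\ell^B$. Define
\[\widetilde k=\max\Big\{0\le k<B:\ \#\{b: Q_\ell^b>q_{\ell,k}\text{ for some }\ell\}\le\alpha B\Big\}.\]
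We reject $\mathcal H_0^{(\ell)}$ if $Q_\ell>q_{\ell,\widetilde k}$. With (MC), this is the Monte-Carlo test of Sattler, Pauly and Munko (2024) for the ATS. Their standardization multiplies $Q_\ell$ and its replicates by the same factor and can be omitted.

We study
\[\err=P\big(|C_\ell(\overline X-\mu)|^2>q_{\ell,\widetilde k}\text{ for some }\ell\big).\]
This is the non-coverage probability of the simultaneous confidence ellipsoids, and it does not depend on $\mu$. It bounds the FWER under every configuration of true hypotheses and equals it under the global hypothesis. We always assume
\begin{itemize}
\item[(A1)] $0<\alpha<1/2$ and $B\ge L^2N$.
\end{itemize}
In asymptotic statements $a$ and $\alpha$ are fixed and $n\to\infty$, while all other quantities may depend on $n$.

\section{Multiple testing in arbitrary dimension}\label{general}

For non-normal errors we need one further assumption.
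\begin{itemize}
\item[(A2)] There are $q\geq6$ and $K\ge1$ with $\|u^\top\epsilon_{i1}\|_q\le K\|u^\top\epsilon_{i1}\|_2$ for all $u\in\R^d$ and all $i$.
\end{itemize}
It is invariant under linear maps and requires neither independent components nor concentration of $|\epsilon_{i1}|$. We set
\[\Lambda=K^2L^{2/q},\qquad \delta=\Big(\frac{\Lambda^6(\log B)^{25}}{n}\Big)^{1/8},\qquad
r_\ell=\frac{\tr(C_\ell\Sigma C_\ell^\top)^2}{\tr([C_\ell\Sigma C_\ell^\top]^2)} ,\]
so that $r_\ell$ is the effective rank of the $\ell$-th hypothesis.

\begin{theorem}\label{main}
Assume (A1) and (A2). There is a constant $C$, depending only on $a$ and $\alpha$, such that the following holds.
\begin{itemize}
\item[(a)] For (MC), $\err\le\alpha+C\delta$.
\item[(b)] For (PB), $|\err-\alpha|\le C\delta$.
\item[(c)] For (MC), $\err\to0$ if $\delta\to0$ and $\min_\ell r_\ell/(N\log^2B)\to\infty$.
\end{itemize}
\end{theorem}

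\begin{remark}
Suppose that $N$ is at most a power of $n$, and $B$ at most a power of $LN$. For fixed $q$ and $K$ we have $\delta\to0$ if $L\le n^c$ with $c<q/12$. If the errors are sub-Gaussian, in the sense that (A2) holds for all $q$ with $K=O(\sqrt q)$, we choose $q=\max(6,\log L)$. Then $\delta\to0$ if $\log L=o(n^{1/31})$. We do not claim that these exponents are optimal.
\end{remark}

Part (c) shows that the one-sided form of (a) cannot be improved. To explain it, let $Y\sim\mathcal N(0,\Sigma)$ and
\[W_\ell=|C_\ell Y|^2-\tr(C_\ell\Sigma C_\ell^\top).\]
For $s=(i,k)$, let $\xi_s\in\R^{ad}$ contain $\epsilon_{ik}/n_i$ in block $i$ and zeros elsewhere, so that $\overline X-\mu=\sum_s\xi_s$. Let $H_\ell$ be the $N\times N$ matrix with entries $h^\ell_{st}=(C_\ell\xi_s)^\top C_\ell\xi_t$. Define
\[V=W+D .\]
For (PB) we set $D=0$. For (MC), $D$ is a centred normal vector, independent of $W$, with $\Cov(D_\ell,D_{\ell'})=2\sum_s\E\, h^\ell_{ss}h^{\ell'}_{ss}$. Rescaling a hypothesis changes no decision, so we may assume $\Var V_\ell=1$. Finally, let
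\[R^0_\ell=|C_\ell(\overline X-\mu)|^2-\tr H_\ell,\qquad R^b_\ell=Q^b_\ell-\tr H_\ell .\]
The next lemma states that $R^0$ behaves like $W$, whereas the replicates behave like independent copies $V^1,\dots,V^B$ of $V$.

An \emph{order map} adds constants to at most $B$ of its arguments, possibly changes signs, and returns an order statistic of the results. An \emph{order functional} is an order map applied to a collection of order maps. The largest deviation of $L$ empirical quantiles from given values is an example.

\begin{lemma}\label{inv}
Assume (A1), (A2) and $\delta\le1$, and put $\eps=\delta/\log^2B$. For every order functional $F$ and every $x\in\R$,
\[P\big(F(R^1,\dots,R^B)>x+\eps\big)\le P\big(F(V^1,\dots,V^B)>x\big)+C\delta,\]
where $C$ depends only on $a$. The same holds with the two arrays interchanged. Both inequalities also hold for the pair $F(R^0)$, $F(W)$.
\end{lemma}

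To remove the shift $\eps$ we need anti-concentration. For linear statistics this is provided by Nazarov's inequality, see Chernozhukov, Chetverikov and Kato (2017). The following counterpart holds for arbitrary spectra and arbitrary dependence.

\begin{theorem}\label{anti}
Let $V_1,\dots,V_L$ be convex polynomials of degree at most two in a standard normal vector, each with variance one. Let $t_\ell$ be at least the median of $V_\ell$. Then, with a universal constant $C$,
\[P\Big(\big|\max_{\ell}(V_\ell-t_\ell)\big|\le\eps\Big)\le C\,\eps\,\log(2L)\,\log(2L/\eps),\qquad 0<\eps<1.\]
\end{theorem}

Convexity cannot be dropped. For the standardized versions of $-(x-\ell/L)^2$ and $t_\ell=0$, the maximum is $O(L^{-2})$ on the whole event $0\le x\le1$.

The last ingredient shows that the unwanted term $D$ is harmless for validity. Inequalities between vectors are meant componentwise.

\begin{lemma}\label{noise}
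Let $W_1,\dots,W_L$ be convex functions of a standard normal vector, and let $D$ be an independent, symmetrically distributed vector. If $P(W+D\le t)>1/2$, then $P(W\le t)\ge P(W+D\le t)$.
\end{lemma}

\section{The admissible number of hypotheses under normality}\label{sharp}

For normal errors the restriction on $L$ can be determined exactly. Dimension-free resampling bounds for a fixed norm of a Gaussian mean were given by Arlot, Blanchard and Roquain (2010). In the QFMCT the shape of the confidence region is itself estimated, and this limits $L$.

\begin{theorem}\label{normal}
Consider (MC) with normal errors, and assume (A1) and $N=O(n)$.
\begin{itemize}
\item[(a)] If $\log L=o(\sqrt n)$, then $\limsup\err\le\alpha$ for all sequences of dimensions, covariance matrices and hypothesis matrices.
\item[(b)] Let $a\ge2$, $n_1=n_2=n$ and $\log L\ge c\sqrt n$ for some $c>0$. Then there are hypotheses of rank one such that, with identity covariance matrices,
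\[\liminf\err\ge1-(1-\alpha)^{\exp(c^2/2)}>\alpha.\]
\end{itemize}
\end{theorem}

The proof of (a) uses no limit theorem for the quadratic forms. By rotational invariance within the groups, the problem is transferred to $\R^N$, where $d$ no longer appears. The observed mean then corresponds to a random point on a product of spheres, and the replicates correspond to Gaussian vectors. The two laws can assign very different probabilities to a convex set, as a ball shows. For sets of large probability, however, the difference has only one sign.

\begin{lemma}\label{sphere}
Let $\theta=(\theta_1,\dots,\theta_a)$ have independent blocks, with $\theta_i$ uniform on the sphere of radius $\sqrt{n_i}$ in $\R^{n_i}$. If $N=O(n)$, then uniformly over all closed convex sets $\mathcal K\subset\R^N$,
\[\gamma(\mathcal K)\le\max\{P(\theta\in\mathcal K),\,1/2\}+o(1).\]
\end{lemma}

\section{Conclusion}\label{concl}

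The validity of the ANOVA-type QFMCT is limited by the number of hypotheses, but not by their dimension or their eigenvalues. Under normality and with comparable group sizes, the limit is exactly $\log L=o(\sqrt n)$. The Monte-Carlo version can become arbitrarily conservative for hypotheses of large effective rank. In the range of Theorem~\ref{main}, the paired wild bootstrap removes this defect while leaving the statistics and the calibration step unchanged.

Our results do not cover estimated weight matrices, as in Wald-type statistics of rank greater than one, or the parametric bootstrap with re-estimated standardization. The optimal range of $L$ for non-normal errors also remains open.

\appendix
\section{Proofs}

We write $\lesssim$ for inequalities up to constants that depend only on $a$ and $\alpha$. We repeatedly use
\begin{equation}\label{phi}
\tfrac12\{\Phi(z+v)+\Phi(z-v)\}\le\max\{\Phi(z),\tfrac12\},\qquad z,v\in\R .
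\end{equation}
This holds because the left side is monotone in $|v|$ and moves from $\Phi(z)$ to $1/2$.

\begin{proof}[Proof of Lemma~\ref{noise}]
The sets $\mathcal K(t)=\{x:W(x)\le t\}$ are convex, and $\frac12\mathcal K(t+v)+\frac12\mathcal K(t-v)\subset\mathcal K(t)$. Ehrhard's inequality states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. With \eqref{phi} it gives
\[\tfrac12\{\gamma(\mathcal K(t+v))+\gamma(\mathcal K(t-v))\}\le\max\{\gamma(\mathcal K(t)),\tfrac12\}.\]
This is trivially true if one of the two sets on the left is a null set. Now average over $v=D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{anti}]
We may assume that the polynomials $V_\ell-t_\ell$ are distinct. Then $F=\max_\ell(V_\ell-t_\ell)$ is almost everywhere attained at a single index.

We first treat points where the gradient is large. Let $F_\kappa=\kappa^{-1}\log\sum_\ell e^{\kappa(V_\ell-t_\ell)}$. With weights $p_\ell\propto e^{\kappa(V_\ell-t_\ell)}$ summing to one, $\nabla F_\kappa=\sum p_\ell\nabla V_\ell$ and $\Delta F_\kappa\ge\sum p_\ell\Delta V_\ell$. Choose a smooth nondecreasing $g:\R\to[0,1]$ with bounded derivative and $g'\ge1/(4\eps)$ on $[-\eps,\eps]$. Gaussian integration by parts yields
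\[\E\, g'(F_\kappa)|\nabla F_\kappa|^2=\E\, g(F_\kappa)(x^\top\nabla F_\kappa-\Delta F_\kappa)\le\E\max_\ell|x^\top\nabla V_\ell-\Delta V_\ell|\le C\log(2L).\]
The last step uses that these $L$ quadratic polynomials have $L^2$-norm at most $2$, and hence uniformly exponential tails. Letting $\kappa\to\infty$, Fatou's lemma gives for every $\eta>0$
\begin{equation}\label{large}
P(|F|\le\eps,\ |\nabla F|>\eta)\le C\eps\log(2L)/\eta^2 .
\end{equation}

It remains to exclude small gradients. By Carbery and Wright (2001), a quadratic polynomial with variance one falls into an interval of length $c$ with probability at most $C\sqrt c$. So there is a universal $c>0$ such that $S'_\ell=\{V_\ell\le t_\ell-c\}$ has measure at least $1/4$. We may assume $\eps\le c/2$. Put
\[S_\ell=\{V_\ell\ge t_\ell-\eps,\ |\nabla V_\ell|\le\eta\}.\]
For $x\in S_\ell$ and $y\in S'_\ell$, convexity gives $V_\ell(y)\ge V_\ell(x)-\eta|x-y|$, so $|x-y|\ge c/(2\eta)$. Two sets at distance $\rho$ satisfy $\gamma(S)\gamma(S')\le e^{-\rho^2/4}$ (Maurey, 1991). Therefore
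\[P(|F|\le\eps,\ |\nabla F|\le\eta)\le\sum_\ell\gamma(S_\ell)\le4L\exp\{-c^2/(16\eta^2)\}.\]
Choose $\eta^{-2}=16c^{-2}\log(2L/\eps)$ and add \eqref{large}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{inv}]
Put $m=\log B$. For a random array $A$ indexed by $\ell$ or by $(b,\ell)$, write $[A]=\|\max|A|\,\|_3$. We use two standard facts. If the entries are Gaussian polynomials of degree $j\le2$ with $L^2$-norm at most $v$, then $[A]\lesssim m^{j/2}v$. For independent centred arrays, symmetrization gives
\begin{equation}\label{sym}
\Big[\sum_tA_t\Big]\lesssim\sqrt m\,\Big(\sum_t[A_t]^2\Big)^{1/2}.
\end{equation}

\emph{Step 1: moments.} Let $n_s$ be the size of the group containing $s$, so $\sum_s1/n_s=a$. Let $\Gamma_s=\Cov(C_\ell\xi_s)$. From $\Var W_\ell=2\sum_{s,t}\tr(\Gamma_s\Gamma_t)\le1$ and identical distributions within groups, we get $\tr(\Gamma_s\Gamma_t)\le1/(n_sn_t)$. By Minkowski's inequality, (A2) implies $\||M\xi_s|\|_q\le K\||M\xi_s|\|_2$ for every matrix $M$. Conditioning on one factor then gives $\|h^\ell_{st}\|_q\le K^2(n_sn_t)^{-1/2}$ for $s\ne t$. For (MC), $\Var D_\ell\le1$ also gives $\|h^\ell_{ss}\|_2\le n_s^{-1/2}$ and $\|h^\ell_{ss}\|_{q/2}\le K^2n_s^{-1/2}$. Hence
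\begin{equation}\label{env}
[h_{st}]\le\Lambda(n_sn_t)^{-1/2}\quad(s\neq t),\qquad\text{and for (MC)}\quad[h_{ss}]\le\Lambda n_s^{-1/2}.
\end{equation}

\emph{Step 2: reduction to multilinear statistics.} For (MC), let $u_i\in\R^N$ be the normalized indicator of group $i$, and let $P_i$ be the projection onto the centred vectors supported in this group. With $\Pi=\sum_i\sqrt{n_i/(n_i-1)}\,P_i$ we can generate $Z^b=\sum_s(\Pi e^b)_s\xi_s$, where $e^b\sim\mathcal N(0,I_N)$. Thus $R^b_\ell=T^b_\ell+e^{b\top}E_\ell e^b$, with $E_\ell=\Pi H_\ell\Pi-H_\ell$ and
\begin{equation}\label{T}
T^b_\ell=\sum_{s\ne t}e^b_se^b_th^\ell_{st}+\sum_s\{(e^b_s)^2-1\}h^\ell_{ss}.
\end{equation}
The matrices $\Pi-I$ and $\Pi^2-I$ differ from $-\sum_iu_iu_i^\top$ by a matrix of Frobenius norm $\lesssim n^{-1/2}$. Therefore
\[|\tr E_\ell|+\|E_\ell\|_F\lesssim\|H_\ell\|_F/\sqrt n+\sum_i|H_\ell u_i|.\]
By \eqref{env}, $[\|H\|_F]\lesssim\Lambda$. Applying \eqref{sym} given $\xi_s$ shows $[(Hu_i)_s]\lesssim\Lambda\sqrt{m/(n_in_s)}$, and so $[|Hu_i|]\lesssim\Lambda\sqrt{m/n}$. Given the data, the remainder is a Gaussian quadratic form. We conclude that
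\begin{equation}\label{rem}
[R-T]\lesssim\Lambda m^{3/2}/\sqrt n .
\end{equation}

For (PB), index the pairs $(s,s')$ by $p$ and put $\eta_p=\xi_s-\xi_{s'}$. Then
\[R^b_\ell=T^b_\ell-2\sum_{(s,s')}h^\ell_{ss'},\qquad T^b_\ell=\sum_{p\ne p'}e^b_pe^b_{p'}(C_\ell\eta_p)^\top C_\ell\eta_{p'},\]
and \eqref{rem} follows from \eqref{sym} and \eqref{env}. The $\eta_p$ are independent and centred, their covariance matrices add up to $\Sigma$, and they satisfy the off-diagonal bounds of Step~1 up to constants. Finally, $R^0_\ell=\sum_{s\ne t}h^\ell_{st}$ needs no reduction. We continue with \eqref{T}. The other two cases are the same with the second sum omitted.

\emph{Step 3: smoothing order statistics.} Let $\chi(x)=1/(1+e^{-x})$ and $\kappa>0$. For $y\in\R^J$ with $k$-th largest entry $y_{(k)}$, define $\vartheta(y)$ by
\[\sum_{j=1}^J\chi\{\kappa(y_j-\vartheta)\}=k-\tfrac12.\]
Inserting $\vartheta=y_{(k)}\pm\log(2J)/\kappa$ shows that $|\vartheta(y)-y_{(k)}|\le\log(2J)/\kappa$. The gradient of $\vartheta$ is the probability vector proportional to $\chi'\{\kappa(y_j-\vartheta)\}$. Since $|\chi''|,|\chi'''|\le\chi'$, two further differentiations give
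\[|d^j\vartheta(y)(v_1,\dots,v_j)|\le C\kappa^{j-1}\prod_{i\le j}|v_i|_\infty,\qquad j=1,2,3.\]
By the chain rule, such bounds persist when two layers are composed. With $\kappa=Cm/\eps$ we obtain a smooth function within $\eps/8$ of $F$. Composing it with a smooth step of width $\eps/4$ yields a function $f$ with
\[1\{F>x+3\eps/4\}\le f\le1\{F>x+\eps/4\},\qquad|d^3f(v,v,v)|\lesssim m^2\eps^{-3}|v|_\infty^3 .\]

\emph{Step 4: replacement.} We use the Lindeberg method for multilinear polynomials, as in Mossel, O'Donnell and Oleszkiewicz (2010). The vectors
\[\zeta_s=\big((e^b_s\xi_s)_b,\ (\{(e^b_s)^2-1\}h^\ell_{ss})_{b,\ell}\big)\]
are independent and centred, and $T$ is affine in each of them. Replace them one at a time by independent centred Gaussian vectors $((g^b_s)_b,(d^b_{s\ell})_{b,\ell})$ with the same covariance matrices. The vectors $g^b_s$ and $d^b_s$ are then all independent, because $\E e=\E e^3=\E(e^2-1)=0$.

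At every stage, the array $A_{st}$ of bilinear terms belonging to $s\ne t$ satisfies $[A_{st}]\lesssim\Lambda m(n_sn_t)^{-1/2}$. If neither factor has been replaced, this follows from \eqref{env}. If both have, it is the bound for Gaussian polynomials. If only the factor $s$ has been replaced, the terms are conditionally normal. Their standard deviations $|e^b_t|\,|\Gamma_s^{1/2}C_\ell\xi_t|$ have $[\,\cdot\,]\lesssim\sqrt m\,KL^{1/q}(n_sn_t)^{-1/2}$, which again gives the claim. Likewise, the linear terms have $[\,\cdot\,]\lesssim\Lambda mn_s^{-1/2}$.

Applying \eqref{sym} conditionally on the $s$-th vector, its total contribution $\Delta_s$ satisfies $[\Delta_s]\lesssim\Lambda m^{3/2}n_s^{-1/2}$, both before and after its replacement. The Taylor terms of order one and two cancel. For the fully Gaussian array $T'$ we therefore get
\[|\E f(T)-\E f(T')|\lesssim\frac{m^2}{\eps^3}\sum_s\frac{\Lambda^3m^{9/2}}{n_s^{3/2}}\lesssim\frac{m^2}{\eps^3}\cdot\frac{\Lambda^3m^{9/2}}{\sqrt n}=m^2\eps=\delta .\]

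Now $V^b_\ell=|C_\ell\sum_sg^b_s|^2-\tr(C_\ell\Sigma C_\ell^\top)+\sum_sd^b_{s\ell}$ defines independent copies of $V$. The difference $V^b_\ell-T'^b_\ell=\sum_s(|C_\ell g^b_s|^2-\tr\Gamma_s)$ is centred with variance at most $2a/n$, so $[V-T']\lesssim m/\sqrt n$. By Markov's inequality, this difference and the one in \eqref{rem} exceed $\eps/4$ in maximum norm with probability $\lesssim\eps^3\le\delta$. As $F$ is $1$-Lipschitz for this norm, the first inequality follows. The argument is symmetric in the two arrays.
\end{proof}

\paragraph{Calibration.} Let a random vector have continuous marginal distributions, with upper $\lambda$-quantiles $t(\lambda)=(t_\ell(\lambda))_\ell$. Let $G(\lambda)$ be the probability that some component exceeds its quantile. Then
\begin{equation}\label{G}
\lambda\le G(\lambda)\le L\lambda,\qquad|G(\lambda)-G(\lambda')|\le L|\lambda-\lambda'|.
\end{equation}
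Let $q_k$ be the vector of componentwise $(k+1)$-th largest values in $B$ independent copies, where $k=\lfloor\lambda B\rfloor$. For $0<\lambda-\omega<\lambda+\omega<1$, Hoeffding's inequality gives
\begin{equation}\label{emp}
P\big(t(\lambda+\omega)\le q_k\le t(\lambda-\omega)\big)\ge1-2Le^{-2B\omega^2}.
\end{equation}
Note also that the count in the definition of $\widetilde k$ is nondecreasing in $k$.

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $\delta$ is smaller than a constant depending on $a$ and $\alpha$. Subtracting $\tr H_\ell$ from the $\ell$-th statistic and its replicates changes no decision, so let $q_k$ be computed from $R^1,\dots,R^B$. Let $t$ and $G$ refer to $V$. Put $\eps=\delta/\log^2B$ and $\omega=\sqrt{\log(B)/B}$, so that $L\omega\le\delta$ by (A1).

Fix $\lambda$ with $G(\lambda)=\alpha\pm M\delta$, where $M$ is a large constant chosen below. Put $k=\lfloor\lambda B\rfloor$, $t^-=t(\lambda+\omega)$ and $t^+=t(\lambda-\omega)$. By \eqref{G}, $0<\lambda\pm\omega<1/2$. Since $\log(2L/\eps)\lesssim\log B$, Theorem~\ref{anti} and \eqref{G} give
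\begin{equation}\label{close}
\big|P\big(\max_\ell(V_\ell-t^\pm_\ell)>x\big)-G(\lambda)\big|\le C\delta,\qquad|x|\le2\eps,
\end{equation}
with $C$ independent of $M$. The quantities $\max_\ell(q_{\ell,k}-t^+_\ell)$ and $\max_\ell(t^-_\ell-q_{\ell,k})$ are order functionals. By \eqref{emp} and Lemma~\ref{inv}, with probability $1-O(\delta)$,
\begin{equation}\label{sand}
t^--\eps\le q_k\le t^++\eps .
\end{equation}
Let $F_t$ be the $(\lfloor\alpha B\rfloor+1)$-th largest of the numbers $\max_\ell(R^b_\ell-t_\ell)$, $b=1,\dots,B$. This is also an order functional. It is positive exactly if more than $\alpha B$ replicates exceed $t$ in some component.

\emph{Upper bounds.} Take $G(\lambda)=\alpha+M\delta$. For large $M$, the probabilities in \eqref{close} are at least $\alpha+\delta$. By Hoeffding's inequality and Lemma~\ref{inv}, $F_{t^+}>\eps$ with probability $1-O(\delta)$. Together with \eqref{sand}, this implies $\widetilde k<k$, and hence $q_{\widetilde k}\ge t^--\eps$. Lemma~\ref{inv} for $R^0$ now yields
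\begin{equation}\label{up}
\err\le1-P(W\le t^--2\eps)+O(\delta).
\end{equation}
By \eqref{close}, $P(V\le t^--2\eps)\ge1-\alpha-O(\delta)>1/2$. Lemma~\ref{noise} gives the same lower bound for $W$. This proves (a) and the upper bound in (b).

\emph{Lower bound in (b).} Take $G(\lambda)=\alpha-M\delta$. Now the probabilities in \eqref{close} are at most $\alpha-\delta$, so $F_{t^-}\le-\eps$ with probability $1-O(\delta)$. With \eqref{sand} this gives $\widetilde k\ge k$ and $q_{\widetilde k}\le t^++\eps$. Since $V=W$ for (PB),
\[\err\ge P\big(\max_\ell(V_\ell-t^+_\ell)>2\eps\big)-O(\delta)\ge\alpha-O(\delta).\]

\emph{Part (c).} By the Cauchy--Schwarz inequality, $\Var D_\ell\ge2\tr(C_\ell\Sigma C_\ell^\top)^2/N=(r_\ell/N)\Var W_\ell$. Thus $\Var W_\ell\le N/r_\ell$, and $\max_\ell|W_\ell|\to0$ in probability. Consequently the $V_\ell$ are asymptotically standard normal, uniformly in $\ell$. As $\lambda+\omega\le\alpha+o(1)$, we obtain $\liminf\min_\ell t^-_\ell\ge\Phi^{-1}(1-\alpha)>0$. The right side of \eqref{up} therefore tends to zero.
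\end{proof}

\paragraph{A local form of Ehrhard's inequality.} For Lemma~\ref{sphere} we can only use midpoints of nearby points. The next lemma adapts the heat equation proof of Borell (2003) to this restriction. For $\rho\ge1$ write
\[A_1\circ A_2=\{(x+y)/2:\ x\in A_1,\ y\in A_2,\ |x-y|\le\rho\}.\]

\begin{lemma}\label{local}
For compact $A_1,A_2\subset\R^N$ and $M\ge1$,
\[\tfrac12\{\gamma(A_1)+\gamma(A_2)\}\le\max\{\gamma(A_1\circ A_2),\tfrac12\}+2\Phi(-M)+26M^2/\rho .\]
\end{lemma}

\begin{proof}
Let $A^\eta$ be the closed $\eta$-neighbourhood of $A$. For $i=1,2$ choose smooth $u_i:\R^N\to[-3M,M]$, equal to $M$ on $A_i$ and to $-3M$ outside $A_i^\eta$. Choose a smooth $u_0:\R^N\to[-M,M]$, equal to $M$ on $A_0=A_1^\eta\circ A_2^\eta$ and to $-M$ outside $A_0^\eta$. Extend these functions by
\[u_i(t,x)=\Phi^{-1}\Big(\int\Phi(u_i(x+\sqrt tz))\,\gamma(dz)\Big),\qquad0\le t\le1.\]
Then $|u_i|\le3M$ and $\partial_tu_i=\frac12\Delta u_i-\frac12u_i|\nabla u_i|^2$. The gradients are bounded, and they satisfy $|\nabla u_i|\le t^{-1/2}$ (Bakry and Ledoux, 1996).

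Put $\kappa=2M/\rho$, $w=\kappa\sqrt{1+|x-y|^2}$ and
\[\psi(t,x,y)=u_0\big(t,\tfrac{x+y}2\big)-\tfrac12u_1(t,x)-\tfrac12u_2(t,y)+w .\]
At $t=0$ we have $\psi\ge0$. Indeed, $\psi-w\ge0$ if $|x-y|\le\rho$, and otherwise $\psi-w\ge-2M\ge-w$.

The operator $\mathcal A=\frac12\sum_j(\partial_{x_j}+\partial_{y_j})^2$ annihilates $w$. Writing $p_i$ for the gradient of $u_i$ at the respective point, we get
\[\partial_t\psi-\mathcal A\psi=-\tfrac12|p_0|^2(\psi-w)+\tfrac14\sum_{i=1}^2u_i\,(p_i+p_0)^\top(p_i-p_0).\]
Here $p_1-p_0=2\nabla_xw-2\nabla_x\psi$ and $p_2-p_0=2\nabla_yw-2\nabla_y\psi$, with $|\nabla_xw|=|\nabla_yw|\le\kappa$. Hence, for a bounded vector field $v$,
\[\partial_t\psi-\mathcal A\psi-v^\top\nabla\psi+\tfrac12|p_0|^2\psi\ge-6M\kappa/\sqrt t .\]
So $\psi+12M\kappa\sqrt t$ is a supersolution of a linear, degenerate parabolic equation with bounded coefficients. It is bounded below and nonnegative at $t=0$. By the weak maximum principle it stays nonnegative. At $t=1$ and $x=y=0$ this says
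\[u_0(1,0)\ge\tfrac12\{u_1(1,0)+u_2(1,0)\}-13M\kappa.\]
Moreover, $\Phi(u_i(1,0))\ge\gamma(A_i)-\Phi(-M)$ for $i=1,2$, and $\Phi(u_0(1,0))\le\gamma(A_0^\eta)+\Phi(-M)$. Apply \eqref{phi} and let $\eta\downarrow0$. By compactness, $A_0^\eta$ decreases to $A_1\circ A_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sphere}]
Fix $\rho\ge1$. Let $\mathcal K'$ consist of the points whose closed ball of radius $h=C_0\rho^2/\sqrt n$ lies in $\mathcal K$, where $C_0$ is chosen below. This set is closed and convex. The Gaussian surface area of a convex set in $\R^N$ is at most $4N^{1/4}$ (Ball, 1993). Integrating over the inner parallel sets gives $\gamma(\mathcal K\setminus\mathcal K')\le4N^{1/4}h=o(1)$.

Let $S(x)=(\sqrt{n_i}\,x_i/|x_i|)_{i\le a}$. For $u\in\R^a$, let $(1+u)x$ denote blockwise multiplication, and put $f(u)=P((1+u)\theta\in\mathcal K')$. A standard normal vector has the form $(1+U)\theta$ with $U$ independent of $\theta$. The vector $(\sqrt{n_i}U_i)_i$ converges in total variation to a centred normal vector. Hence
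\[\gamma(\mathcal K')=\tfrac12\E\{f(U)+f(-U)\}+o(1).\]

Suppose that $\max_i\sqrt{n_i}|u_i|\le\rho$. The compact sets
\[A_\pm=\{x:\ \sqrt{n_i}/2\le|x_i|\le2\sqrt{n_i}\text{ for all }i,\ (1\pm u)S(x)\in\mathcal K'\}\]
have measure $f(\pm u)-o(1)$. Let $x\in A_+$ and $y\in A_-$ with $|x-y|\le\rho$. For large $n$, on the segment from $x$ to $y$ the first derivative of $S$ is $O(1)$ and the second is $O(n^{-1/2})$. For a suitable $C_0$, the point $S((x+y)/2)$ is therefore within distance $h$ of
\[\tfrac12\{S(x)+S(y)\}+\tfrac12u\{S(x)-S(y)\}=\tfrac12(1+u)S(x)+\tfrac12(1-u)S(y)\in\mathcal K'.\]
Thus $A_+\circ A_-\subset\{S\in\mathcal K\}$, a set of measure $P(\theta\in\mathcal K)$. Lemma~\ref{local} yields
\[\gamma(\mathcal K)\le\max\{P(\theta\in\mathcal K),\tfrac12\}+2\Phi(-M)+26M^2/\rho+P\big(\max_i\sqrt{n_i}|U_i|>\rho\big)+o(1),\]
uniformly in $\mathcal K$. Let $n$, $\rho$ and $M$ tend to infinity, in this order.
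\end{proof}

\begin{proof}[Proof of Theorem~\ref{normal}]
(a) Multiply the $n_i\times d$ error matrix of each group from the left by an independent, uniformly distributed orthogonal matrix. This does not change the law of the data. Condition on the errors before rotation and on their Gram matrices $H_\ell$, which are almost surely nonzero. Write $H_\ell(x)=x^\top H_\ell x$. Then $|C_\ell(\overline X-\mu)|^2=H_\ell(\theta)$, with $\theta$ as in Lemma~\ref{sphere}. The replicates can be generated as
\[Q^b_\ell=H_\ell(\Pi_\theta e^b),\qquad\Pi_\theta=\bigoplus_i\sqrt{\tfrac{n_i}{n_i-1}}\,\big(I-\theta_i\theta_i^\top/n_i\big),\qquad e^b\sim\mathcal N(0,I_N).\]
All estimates below are uniform in the matrices $H_\ell$.

Let $t$ and $G$ refer to $(H_\ell(e))_\ell$ with $e\sim\mathcal N(0,I_N)$. Fix $\eta>0$ with $\alpha+\eta<1/2$, and choose $\lambda$ with $G(\lambda)=\alpha+\eta$. Put $k=\lfloor\lambda B\rfloor$ and $\omega=N^{-1/4}/L$. Since $B\omega^2\ge\sqrt N$, the failure probability in \eqref{emp} tends to zero. Let $t^\pm=t(\lambda\mp2\omega)$. By \eqref{G}, the symmetric convex sets
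\[\mathcal K^\pm=\{x:H_\ell(x)\le t^\pm_\ell\text{ for all }\ell\}\]
have Gaussian measure $1-\alpha-\eta+o(1)$. The same is true for their dilations by factors $s=1+o(n^{-1/2})$, because the total variation distance between $\mathcal N(0,I_N)$ and $\mathcal N(0,s^2I_N)$ tends to zero.

\emph{Step 1: the selected level.} Let $c_n^2=n/(n-1)$. Since $\Pi_\theta^2\le c_n^2I$, monotonicity of eigenvalues shows that $H_\ell(\Pi_\theta e)$ is, given $\theta$, stochastically smaller than $c_n^2H_\ell(e)$. By \eqref{emp}, $q_k\le c_n^2t^+$ with probability tending to one.

In block $i$, the pair $(\Pi_\theta e^1,\Pi_\theta e^2)$ is a rotationally invariant $n_i\times2$ matrix. Its Gram matrix is $n_i/(n_i-1)$ times a standard $2\times2$ Wishart matrix with $n_i-1$ degrees of freedom. The pair $(e^1,e^2)$ is also invariant, and its Gram matrix is standard Wishart with $n_i$ degrees of freedom. Under the same standardization, both Gram matrices converge in total variation to the same normal law. Hence the total variation distance between the two pairs tends to zero. Computing the first two moments gives
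\[P(\Pi_\theta e\in c_n\mathcal K^+\mid\theta)-\gamma(c_n\mathcal K^+)\to0\quad\text{in }L^2.\]
So a fraction $\alpha+\eta+o_P(1)$ of the replicates exceeds $c_n^2t^+$ in some component. With probability tending to one, therefore, $\widetilde k<k$ and $q_{\widetilde k}\ge q_k$.

\emph{Step 2: the critical values.} Let $\theta^{(i)}$ be $\theta$ with all blocks except the $i$-th set to zero. Then $\Pi_\theta^2\ge P_\theta=I-\sum_i\theta^{(i)}\theta^{(i)\top}/n_i$. The ordered eigenvalues of $H_\ell$ exceed those of $H_\ell^{1/2}P_\theta H_\ell^{1/2}$ by amounts $d_j\ge0$ with sum
\[\tau_\ell=\sum_iH_\ell(\theta^{(i)})/n_i .\]
Given $\theta$, we can thus couple $H_\ell(e)$ and $H_\ell(P_\theta e)$ so that their difference is $\sum_jd_jz_j^2$, with independent standard normal $z_j$. This difference exceeds $C\tau_\ell\log(2/\omega)$ with probability at most $\omega$. The conditional upper $(\lambda+\omega)$-quantile of $Q^b_\ell$ is therefore at least $t^-_\ell-C\tau_\ell\log(2/\omega)$. By \eqref{emp}, the same bound holds for all $q_{\ell,k}$ simultaneously with probability tending to one.

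The seminorm $\|x\|=\max_\ell(H_\ell(x)/t^-_\ell)^{1/2}$ has unit ball $\mathcal K^-$, whose measure exceeds $1/2$. The mean of a Gaussian seminorm is at most a universal multiple of its median, so $\E\|e\|\le C$. By Jensen's inequality, $\E\|\theta^{(i)}\|\le\sqrt{n_i}\,\E\|e\|/\E|e_i|\le2C$, where $e_i$ is the $i$-th block of $e$. It follows that $\max_\ell\tau_\ell/t^-_\ell=O_P(1/n)$, and so
\[q_{\widetilde k}\ge\{1-O_P(\log(LN)/n)\}\,t^- .\]

\emph{Step 3: coverage.} As $\log(LN)=o(\sqrt n)$, there is a deterministic $s_n=1-o(n^{-1/2})$ such that $\{x:H_\ell(x)\le q_{\ell,\widetilde k}\text{ for all }\ell\}$ contains $s_n\mathcal K^-$ with probability tending to one. The latter set does not depend on $\theta$, and its Gaussian measure tends to $1-\alpha-\eta>1/2$. Lemma~\ref{sphere} gives
\[\err\le P(\theta\notin s_n\mathcal K^-)+o(1)\le\alpha+\eta+o(1).\]
Since $\eta$ can be arbitrarily small, (a) follows.

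(b) Let $d=\lfloor e^{c\sqrt n}\rfloor\le L$, and compare groups $1$ and $2$ in each component. Hypotheses are repeated if $L>d$, which does not affect the procedure. Dividing each $Q_\ell$ by $C_\ell\widehat\Sigma C_\ell^\top$ gives, under the global hypothesis, $d$ independent squared $t_\nu$-statistics with $\nu=2n-2$. The corresponding replicates are squares of conditionally jointly normal variables with variance one.

Fix $\eta\in(0,\alpha)$, and define $\lambda$ and $z$ by $(1-\lambda)^d=1-\alpha+\eta$ and $\lambda=2\Phi(-z)$. \v Sid\'ak's inequality gives $G(\lambda)\le\alpha-\eta$ for the conditional law of the replicates. Apply \eqref{G} and \eqref{emp} to the $d$ distinct hypotheses, with $\omega=N^{-1/4}/d$ and $k=\lfloor(\lambda+\omega)B\rfloor$. With probability tending to one, $\widetilde k\ge k$ and all standardized critical values are at most $z^2$. Hence
\[\err\ge1-\{1-P(|t_\nu|>z)\}^d-o(1).\]
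We have $z^2\sim2c\sqrt n$. Uniformly for $x\in[z,z+1]$, the ratio of the $t_\nu$-density to the normal density is $\exp\{x^4/(4\nu)+o(1)\}$, which tends to $e^{c^2/2}$. Thus $P(|t_\nu|>z)\ge\{e^{c^2/2}-o(1)\}\lambda$ and
\[\liminf\err\ge1-(1-\alpha+\eta)^{\exp(c^2/2)}.\]
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\end{document}
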